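# HOW MANY EXAMPLES DOES AN EARLY PREDICTOR NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

An *Early Predictor*, as defined by Fine, Gilad-Bachrach, Shamir and Tishby [7], guesses the label of almost every instance with an inverse polynomial advantage after seeing logarithmically many examples. Their one construction uses a single example. We ask whether the logarithm is ever needed, and answer the question for linear separators in $n$ dimensions. Under any known log-concave distribution, one example suffices. Under the uniform distribution on the Boolean cube, $(1/\epsilon)^{\Theta(1)}\log n$ examples are necessary and sufficient for small error $\epsilon$. With only $(1/\epsilon)^{0.99}\ln n$ examples per member, a voting committee needs $n^{(\log(1/\epsilon))^{1-o(1)}}$ members. This holds even for separators that have a large margin and are determined by one round of statistical queries. The proof constructs two families of separators on $r$ variables that disagree at a point but have identically distributed marginals on every $r^{1-o(1)}$ variables.

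## 1 Introduction

Fine et al. [7] showed that a small advantage at the start of the learning curve can be enough for strong learning. Each member of a committee receives its own $O(\log d)$ examples, where $d$ is the VC dimension. If on almost every instance a member is slightly more likely to be right than wrong, then the majority is accurate. They built such a predictor, from one example, for homogeneous separators under the uniform distribution on the ball.

There is reason to suspect that one example is always as good as $O(\log d)$. The mean vote of a predictor is a statistical query (SQ) [9] about $k$ examples at once. Under a fixed distribution, such a query can be simulated by ordinary ones, with overhead $2^{O(k)}$ times a polynomial in the inverse tolerance. This was shown by Blum, Kalai and Wasserman [4] for weak learning and by Feldman and Ghazi [6] in general. In the SQ model, then, taking $k=O(\log d)$ gives at most a polynomial gain. We show that for voting the gain is superpolynomial.

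The closest earlier constructions correspond to $k=1$. They include the averaging algorithm on the sphere [17] and the kernel mean classifier [16]. On the Boolean cube, the low-degree algorithm [12] and the Fourier concentration of separators [11] give a one-example predictor with advantage $n^{-O(1/\epsilon^2)}$. We determine how many examples it takes to remove $\epsilon$ from this exponent. Lower bounds based on SQ hardness or small margin cannot do this, since the separators in our proof have neither property.

### 1.1 Summary of Results

A *separator* is a function $c(x)=\operatorname{sign}(w\cdot x-\theta)$ on $\mathbb R^n$, where $\operatorname{sign}(0)=+1$. The distribution of the instances is fixed and known. We write $\log$ for the binary logarithm, and describe a randomized vote in $\{-1,+1\}$ by its mean.

**Definition 1** *Let $P(S,x)\in[-1,1]$ be a function of $k$ labeled examples $S$ and an instance $x$. Put $F_c(x)=E_S[P(S,x)]$, where the examples are independent and labeled by $c$. We call $P$ a $(k,\epsilon,\alpha)$-predictor if for every separator $c$*

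$$\Pr_x[\,c(x)F_c(x)<\alpha\,]\le\epsilon .$$

We let $P$ depend on $\epsilon$, which is all that the voting argument of [7] requires.¹

The advantage $\alpha$ determines the committee size up to a polynomial. By Hoeffding's inequality, the majority of $O(\alpha^{-2}\log(1/\epsilon))$ independent votes has expected error at most $2\epsilon$. Conversely, let $N$ be odd. Wherever $c(x)F_c(x)<1/(2N)$, a coupling with fair coins shows that the majority of $N$ votes errs with probability at least $1/4$. So a committee of size $N$ with expected error at most $\epsilon/4$ consists of $(k,\epsilon,1/(2N))$-predictors.

Our first result is that a single example works without rotational symmetry or homogeneity.

**Theorem 1** *For every log-concave density on $\mathbb R^n$ and every $0<\epsilon\le 1/2$ there is a $(1,\epsilon,\alpha)$-predictor with*

$$\alpha=\frac{\epsilon}{160\,(n+\ln(1/\epsilon))}.$$

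*Under random classification noise of rate $\eta<1/2$, the same predictor has advantage $(1-2\eta)\alpha$.*

This covers the solid cube $[0,1]^n$. Our main result is that nothing similar holds on its vertices.

**Theorem 2** *For every $0<\gamma<1/2$ there is $\epsilon_0>0$ with the following property. If $n^{-\log n}\le\epsilon\le\epsilon_0$ and $k\le\epsilon^{-(1-\gamma)}\ln n$, then every $(k,\epsilon,\alpha)$-predictor for the uniform distribution on $\{0,1\}^n$ has*

$$\alpha\le n^{-(\log(1/\epsilon))^{1-\gamma}} .$$

*This remains true if the targets are restricted to separators with at most $\log(1/\epsilon)$ relevant variables and integer weights of size $\epsilon^{-O(1)}$.*

The bound on $k$ is tight up to the power of $1/\epsilon$.

**Theorem 3** *There is a constant $C_0\ge1$ such that, for all $n\ge2$ and $0<\epsilon\le1/2$, the uniform distribution on $\{0,1\}^n$ has a $(k,\epsilon,\epsilon^{C_0}/n)$-predictor with $k\le\epsilon^{-C_0}\ln n$.*

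**Corollary 1** *Fix $C\ge C_0$ and $0<\gamma<1/2$. Let $k^*$ be the least number of examples that gives advantage $(\epsilon/n)^C$ with error $\epsilon$ on the Boolean cube. If $\epsilon$ is small enough in terms of $C$ and $\gamma$, and $\epsilon\ge n^{-\log n}$, then*

$$\epsilon^{-(1-\gamma)}\ln n\;<\;k^*\;\le\;\epsilon^{-C_0}\ln n .$$

Indeed, with $u=\log(1/\epsilon)\le\log^2n$ we have $(\epsilon/n)^C\ge n^{-C(1+\sqrt u)}$, which exceeds the bound of Theorem 2 for large $u$.

The lower bound rests on a structural fact. For $f$ on $\{0,1\}^r$ and $T\subseteq[r]$, define the *marginal* $f^T(a)=E[f(x)\mid x_T=a]$. By Chow's theorem [5], a separator is determined by its one-variable marginals taken together. We show that much larger marginals, taken one at a time, can carry no information about a label.

**Theorem 4** *Let $0<\gamma<1$ and let $r$ be large enough. There are disjoint nonempty sets $\Sigma_0,\Sigma_1$ of equal size at most $2^{r-1}$, separators $f_s$ on $\{0,1\}^r$ for $s\in\Sigma_0\cup\Sigma_1$ with integer weights of size $2^{O(r)}$, and a point $x^*$, such that:*

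1. *$f_s(x^*)=+1$ for $s\in\Sigma_0$, and $f_s(x^*)=-1$ for $s\in\Sigma_1$.*
2. *For every $T$ with $|T|\le r^{1-\gamma}$ there is a bijection $\pi:\Sigma_0\to\Sigma_1$ with $f_s^T=f_{\pi(s)}^T$ for all $s\in\Sigma_0$.*

¹ The definition in [7] asks one predictor to serve every $\epsilon$, so our lower bound applies to it as well. For upper bounds on the cube the relaxation is necessary. Let $c\equiv-1$, and let $c'$ be positive only at $x$. A predictor serving every $\epsilon$ has $F_{c'}(x)>0$. Since $|F_{c'}(x)-F_c(x)|\le2k2^{-n}$, its advantage on $c$ is at most $2k2^{-n}$ at every $x$.

## 2 Log-Concave Distributions

In this section we prove Theorem 1. Both sides of a separator are convex, so moving a random instance toward $x$ can change its label only to $c(x)$. A step of relative length about $1/n$ increases the density by a bounded factor, and so its effect can be estimated by reweighting one example. This is a finite-step relative of Stoker's average derivative identity [18].

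**Proof of Theorem 1.** Let $p$ be the density, which is bounded by log-concavity. For $x$ with $p(x)>0$ put

$$V=\ln\frac{\sup p}{p(x)},\qquad \tau=\frac1{n+1+V},\qquad \kappa=\frac{\tau\epsilon}8 .$$

Let $p_x$ be the density of $z'=(1-\tau)z+\tau x$ for $z\sim p$. Define

$$P((z,y),x)=\frac y2\left(\frac{p_x(z)}{p(z)}-1+\kappa\right),\tag{1}$$

and let $P=0$ when $p(x)p(z)=0$.

We have $p_x(z')=(1-\tau)^{-n}p(z)$ and $p(z')\ge p(z)^{1-\tau}p(x)^\tau\ge e^{-\tau V}p(z)$. Both $\tau$ and $-\ln(1-\tau)$ are at most $1/(n+V)$. Hence $p_x\le ep$ and $|P|\le1$.

By convexity, $c(z)=c(x)$ implies $c(z')=c(x)$. Therefore

$$c(x)F_c(x)=\Gamma+\frac\kappa2\,c(x)E[c],\qquad\text{where }\Gamma=\Pr_z[c(z)\ne c(z')].\tag{2}$$

Suppose first that one label has probability less than $\epsilon/4$. At every instance with the other label, (2) is at least $\kappa/4=\tau\epsilon/32$.

Now suppose both labels have probability at least $\epsilon/4$. Consider $x$ with $w\cdot x>\theta$; the other side is symmetric. The function $G(v)=\Pr[w\cdot z\le v]$ is continuous, and it is log-concave by Prékopa's theorem [15]. Put $a=G(\theta)$ and $b=G(w\cdot x)-a$. Define $\theta'$ by $\theta=(1-\tau)\theta'+\tau\,w\cdot x$, so that $\Gamma=a-G(\theta')$. From $a\ge G(\theta')^{1-\tau}(a+b)^\tau$ we get

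$$G(\theta')\le a\left(\frac a{a+b}\right)^{\tau}\le a-\frac{\tau ab}{a+b}.$$

Thus $\Gamma\ge\frac\tau2\min(a,b)$. Since $G(w\cdot x)$ is uniform on $[0,1]$, the instances with $b<\epsilon/4$ have probability at most $\epsilon/2$, counting both sides. At all other instances, (2) is at least $\tau\epsilon/8-\kappa/2=\tau\epsilon/16$.

It remains to bound $\tau$. Integrating $\sqrt{p(x)p(x_0)}\le p((x+x_0)/2)$ over $x$, and taking the supremum over $x_0$, gives $E[e^{V/2}]\le2^n$. So except with probability $\epsilon/2$ we have $V\le2n\ln2+2\ln(2/\epsilon)$, and then $1/\tau\le5(n+\ln(1/\epsilon))$. This gives the stated advantage.

Finally, (1) is odd in $y$, so noise multiplies $F_c$ by $1-2\eta$. □

For the uniform distribution on a convex body, the ratio in (1) is $(1+1/n)^n$ if $z+(z-x)/n$ lies in the body, and $0$ otherwise. Each vote takes one membership test.

## 3 A Lower Bound on the Boolean Cube

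On the Boolean cube there are no short steps toward $x$. We now construct the separators of Theorem 4, and then show that no predictor with few examples can handle them.

The strings of even weight and the strings of odd weight have the same proper marginals, and only the first set contains the origin. The quadratic equations $y_j(\sum_iy_i-\sigma)=0 \pmod 2$ describe the strings of parity $\sigma$ together with the origin. We turn equations of this kind into a separator whose threshold decides whether the origin is kept. This needs auxiliary variables, and these must not reveal $\sigma$.

Two ideas are borrowed. Hiding a secret from any few wires of a circuit comes from Ishai, Sahai and Wagner [8]. Certifying membership in an ideal by tables of quotient polynomials comes from the PCP literature, for example [2].

**Proof of Theorem 4.** Fix an integer $h\ge2$ with $5/(h+4)<\gamma$. For a large integer $D$, choose distinct primes $d_1,\dots,d_h\in[2D,3D]$ and a prime $q\in[9D,18D]$.

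*The equations.* Let $\mathcal P_m$ be the set of polynomials in $\mathbb F_q[\xi_1,\dots,\xi_h]$ of degree less than $m$ in each variable. Choose monic irreducible polynomials $Z_i(\xi_i)$ of degree $d_i$, and write $\equiv$ for congruence modulo $(Z_1,\dots,Z_h)$. The quotient ring is $\bigotimes_i\mathbb F_{q^{d_i}}$. It is a field because the $d_i$ are pairwise coprime. Dividing by $Z_1,\dots,Z_h$ in turn gives the following facts.

* Every nonzero element of $\mathcal P_{2D}$ is nonzero in the quotient, hence invertible there.
* Every residue has a representative in $\mathcal P_{3D}$.
* Every $g\in\mathcal P_{4D}$ with $g\equiv0$ equals $\sum_iZ_i\,Q_i(g)$, where the quotients $Q_i(g)$ lie in $\mathcal P_{4D}$.

For $\sigma\in\{0,1\}$ let $\Sigma_\sigma=\{s\in\mathcal P_{4D}:s\equiv\sigma\}$. The unknowns are polynomials $Y_b\in\mathcal P_{2D}$ and $W_{b,i}\in\mathcal P_{6D}$, for $b\in\{0,1,2\}^h$ and $i\in[h]$. Put

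$$L(Y)=\sum_b\xi_1^{Db_1}\cdots\xi_h^{Db_h}\,Y_b\in\mathcal P_{4D},$$

and consider the polynomial identities

$$Y_b\,(L(Y)-s)=\sum_iZ_iW_{b,i}\qquad\text{for all }b.\tag{3}$$

Every solution has $Y=0$ or $L(Y)\equiv s$. Let $A_s$ be the set of solutions $(Y,W)$ with $L(Y)\equiv s$. For $s\in\Sigma_0$, this is the set of all solutions. For $s\in\Sigma_1$, it is the set of solutions with $Y\ne0$.

*The circuit.* Take as input bits the tables of all the unknowns on $\mathbb F_q^h$, with entries written in binary. For each $\omega\in\mathbb F_q^h$ and $\lambda\in\mathbb F_q$, build a circuit that reads only the entries on the $h$ axis-parallel lines through $\omega$ and makes three checks:

* the entries encode field elements;
* each table obeys its degree bound on each of these lines;
* equations (3) hold at $\omega$, with $\lambda$ in place of $s(\omega)$.

Its output $o_{\omega,\lambda}$ is $1$ if a check fails and $0$ otherwise. Also compute $\nu_\omega$, the OR of the bits of the entries $Y_b(\omega)$. None of these circuits depends on $s$.

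For $m\le q$, a table comes from $\mathcal P_m$ exactly when it has degree less than $m$ on every axis-parallel line. Both sides of (3) lie in $\mathcal P_q$, so they are determined by their tables. Hence $o_{\omega,s(\omega)}=0$ for all $\omega$ exactly when the input encodes a solution of (3).

Use only negations and half adders as gates. On bits, each is described by one linear equation: $a+a'=1$ for a negation, and $a+b=2a'+b'$ for a half adder with outputs $a'=a\wedge b$ and $b'=a\oplus b$. Using interpolation for the degree checks, each circuit has $O_h(q^3)$ gates. The total number of wires, inputs included, is therefore $O_h(q^{h+4})$.

Given a large $r$, choose $D=\Theta_h(r^{1/(h+4)})$ so that there are at most $r$ wires. Unused variables do not affect the two conclusions, so we ignore them. A point $x$ of the cube now assigns a bit to every wire. Note that $|\Sigma_0|+|\Sigma_1|\le q^{q^h}\le2^r$.

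*The separators.* Write the gate equations as $E_j(x)=0$. There are at most $r$ of them, and each $E_j$ takes integer values in $[-3,3]$. Thus $\Xi(x)=\sum_j4^jE_j(x)$ vanishes exactly when $x$ is a correct computation on its input. For $s\in\Sigma_\sigma$ define

$$f_s(x)=\operatorname{sign}\Big(4r^2\,\Xi(x)+\sum_\omega\nu_\omega-(q^h+1)\sum_\omega o_{\omega,s(\omega)}-\sigma\Big).$$

The weights are integers of size $2^{O(r)}$.

If $\Xi(x)\neq0$, the first term dominates, since $q^h\le r$. In that case $f_s(x)$ does not depend on $s$. If $\Xi(x)=0$, then $f_s(x)=+1$ exactly when the input encodes an element of $A_s$.

Let $x^*$ be the correct computation on the all-zero input. Since $(0,0)\in A_s$ exactly when $s\in\Sigma_0$, the first conclusion holds.

*The bijection.* Let $|T|\le r^{1-\gamma}$. In a correct computation, each wire is determined by the table entries at a fixed set of at most $hq$ points. So the wires in $T$ are determined by the entries on a set $U\subseteq\mathbb F_q^h$ with

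$$|U|\le hq\,r^{1-\gamma}<D^h .$$

The last inequality holds for large $r$ because $(h-1)/(h+4)>1-\gamma$.

As $\dim\mathcal P_D=D^h$, some nonzero $V\in\mathcal P_D$ vanishes on $U$. Choose $V'\in\mathcal P_{3D}$ with $VV'\equiv1$, and write $V'=\sum_b\xi_1^{Db_1}\cdots\xi_h^{Db_h}V'_b$ with $V'_b\in\mathcal P_D$. Put $\Delta_b=VV'_b$. Each $\Delta_b$ lies in $\mathcal P_{2D}$ and vanishes on $U$, and $L(\Delta)=VV'\equiv1$. Therefore $\pi(s)=s+L(\Delta)$ is a bijection from $\Sigma_0$ to $\Sigma_1$.

For $(Y,W)\in A_s$ put $g=L(Y)-s$, so that $g\equiv0$, and define

$$\widetilde Y_b=Y_b+\Delta_b,\qquad \widetilde W_{b,i}=W_{b,i}+\Delta_b\,Q_i(g).$$

The degree bounds are preserved, and $L(\widetilde Y)-\pi(s)=g$. Moreover

$$\widetilde Y_b\,g=Y_b\,g+\Delta_b\sum_iZ_iQ_i(g)=\sum_iZ_i\widetilde W_{b,i}.$$

So $(\widetilde Y,\widetilde W)\in A_{\pi(s)}$. Since $g$ is unchanged, subtracting the same terms gives an inverse map from $A_{\pi(s)}$ to $A_s$.

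This bijection changes no entry on $U$, and hence no wire in $T$. It follows that $f_s$ and $f_{\pi(s)}$ have equally many positive points for every value of $x_T$. This is the second conclusion. □

Next we hide these separators among $n$ variables, inside a subcube that few examples reach. The estimate adapts the correlation argument of Blum et al. [3], applied to signed mixtures of targets.

**Lemma 1** *Take the family of Theorem 4, and suppose its second conclusion holds for all $|T|\le t$. Let $\ell\ge0$ and $m\ge1$ be integers with $\ell+rm\le n$, and let $\epsilon\le2^{-\ell-2r-1}$. Then every $(k,\epsilon,\alpha)$-predictor on $\{0,1\}^n$ with $\alpha>0$ satisfies*

$$\alpha^2\le2^{2r+1}\exp(k2^{-\ell})\,m^{-t}.$$

**Proof.** Let $G$ be the subcube on which the first $\ell$ variables equal $1$. Its probability is $\rho=2^{-\ell}$. Among the other variables fix $r$ disjoint blocks of size $m$. Let $\iota=(\iota_1,\dots,\iota_r)$ select one variable from each block. Define $c_{\iota,s}(z)=f_s(z_\iota)$ on $G$ and $c_{\iota,s}(z)=-1$ elsewhere. This is a separator: subtract $2^{O(r)}\sum_{j\le\ell}(1-z_j)$ from the affine form defining $f_s$.

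Put $a_s=(-1)^\sigma/|\Sigma_0|$ for $s\in\Sigma_\sigma$, and

$$\Theta_\iota(x)=\sum_sa_sF_{c_{\iota,s}}(x).$$

We bound the mean square of $\Theta_\iota(x)$ from both sides.

For the upper bound, consider a reference distribution of examples in which $z$ is uniform, and $y$ is a fair coin on $G$ and $-1$ elsewhere. Inner products refer to $k$ independent reference examples. A sample labeled by $c_{\iota,s}$ has relative density

$$\Lambda_{\iota,s}(S)=\prod_{(z,y)\in S}\big(1+\mathbf 1_G(z)\,y\,f_s(z_\iota)\big).$$

Thus $\Theta_\iota(x)=\langle P(\cdot,x),\Psi_\iota\rangle$, where $\Psi_\iota=\sum_sa_s\Lambda_{\iota,s}$.

Given $\iota$ and $\iota'$, let $T=\{j:\iota_j=\iota'_j\}$. Conditioning on the shared variables gives

$$\langle\Psi_\iota,\Psi_{\iota'}\rangle=\sum_{s,s'}a_sa_{s'}\big(1+\rho\,E[f_s^Tf_{s'}^T]\big)^k .$$

If $|T|\le t$, the terms of $s$ and $\pi(s)$ cancel and the sum is zero. In every case its absolute value is at most $4e^{\rho k}$. For fixed $\iota$, the fraction of $\iota'$ with $|T|>t$ is at most $2^rm^{-t}$.

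The largest eigenvalue of the Gram matrix of the $\Psi_\iota$ is at most its largest absolute row sum. Since $\|P(\cdot,x)\|\le1$, it follows that for every $x$

$$E_\iota[\Theta_\iota(x)^2]\le 4e^{\rho k}\,2^rm^{-t}.\tag{4}$$

For the lower bound, fix $\iota$. The set $\{x\in G:x_\iota=x^*\}$ has probability $\rho2^{-r}$. The instances at which the advantage is below $\alpha$ for some $c_{\iota,s}$ have probability at most $2^r\epsilon\le\rho2^{-r-1}$. At every remaining point of the set, $\Theta_\iota(x)\ge2\alpha$. Hence

$$E[\Theta_\iota(x)^2\mid x\in G]\ge2^{-r-1}\cdot4\alpha^2 .$$

Averaging over $\iota$ and comparing with (4) proves the lemma. □

**Proof of Theorem 2.** Put $u=\log(1/\epsilon)\le\log^2n$. Taking $\epsilon_0$ small makes both $u$ and $n$ large. Choose

$$r=\lfloor\gamma u/4\rfloor,\qquad\ell=\lceil(1-\gamma)u\rceil,\qquad m=\lfloor(n-\ell)/r\rfloor\ge\sqrt n .$$

Apply Theorem 4 with $\gamma/2$, so that $t=r^{1-\gamma/2}$. We have $\ell+2r+1\le u$ and $k2^{-\ell}\le\ln n$. Lemma 1 then gives $\alpha^2\le2^{2r+1}n^{1-t/2}$.

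Since $r/t\le u^{1/4}\le\sqrt{\log n}$, we have $2^{2r+1}n\le n^{t/4}$. Therefore $\alpha\le n^{-t/8}\le n^{-u^{1-\gamma}}$ for large $u$. The separators used have at most $\ell+r\le u$ relevant variables and weights of size $2^{O(r)}=\epsilon^{-O(1)}$. □

We note three consequences of the proof.

First, the hard separators are easy to learn by other means. Their normalized margin is at least $\epsilon^{O(1)}/\sqrt n$. Their Fourier coefficients are multiples of $2^{-\ell-r}\ge\epsilon$, so by Chow's theorem $n+1$ non-adaptive statistical queries of tolerance $\epsilon/3$ determine the target exactly.

Second, for voting, separators of $r$ variables are almost as hard as arbitrary functions of $r$ variables. Take $\ell=0$, $\epsilon=2^{-2r-1}$ and $n$ large in terms of $r$. Lemma 1 gives $\alpha\le n^{-r^{1-o(1)}}$ whenever $k\le\ln n$. In the other direction, let $\chi_T$ be the parity characters. The one-example predictor $y\,(n+1)^{-r}\sum_{|T|\le r}\chi_T(z)\chi_T(x)$ has advantage $(n+1)^{-r}$ for every function of $r$ variables.

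Third, the bound extends to homogeneous separators on $\{-1,1\}^{n+1}$. Replace each example $(z,y)$ on $\{-1,1\}^n$ by $((z_0,z_0z),z_0y)$, with $z_0$ a fresh random sign, and predict at $(1,x)$. This turns a $(k,\epsilon/2,\alpha)$-predictor for homogeneous separators into a $(k,\epsilon,\alpha)$-predictor for all separators.

## 4 An Early Predictor for the Boolean Cube

The previous section hid a few influential variables. With $\epsilon^{-O(1)}\ln n$ examples a predictor can find all such variables, and we now show that this is enough. The remaining variables behave like Gaussians, and one more example gives an unbiased estimate of their linear contribution. This division of the variables follows O'Donnell and Servedio [14].

We work on $\{-1,1\}^n$ and write $\hat f(i)=E[f(x)x_i]$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In the next two statements,

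$$s=\sum_iw_ix_i,\qquad\|w\|_2=1,\qquad\delta=\max_i|w_i|,\qquad f=\operatorname{sign}(s+\theta).$$

By the Berry–Esseen theorem, the distribution function of $s$ is uniformly within $\delta$ of $\Phi$. We also use the following consequence of Keller and Klein [10, Theorem 1.4], who credit this form to Dzindzalieta and Götze.

**Theorem 5** [Dzindzalieta and Götze; Keller and Klein] *There is an absolute constant $c_0>0$ such that, if $|w_j|=\delta$, then*

$$\operatorname{sign}(w_j)\,\hat f(j)\ge c_0\,\delta\,\min(\Pr[f=1],\Pr[f=-1]).$$

Estimates like the next one appear in [13]. We include a short proof.

**Lemma 2** $\big\|\sum_i\hat f(i)x_i-2\varphi(\theta)s\big\|_2=O(\delta^{1/5})$, *uniformly in $\theta$.*

**Proof.** Put $\sigma=\delta^{2/5}$. Let $\psi$ be smooth and nondecreasing, equal to the sign function outside $[-\sigma,\sigma]$, with $|\psi''|=O(\sigma^{-2})$. By Berry–Esseen,

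$$\|f-\psi(s+\theta)\|_2=O(\sqrt\sigma),\qquad E[\psi'(s+\theta)]=2\varphi(\theta)+O(\sigma+\delta/\sigma).$$

By Taylor's theorem, $E[x_i\psi(s+\theta)]=w_iE[\psi'(s+\theta)]+O(w_i^2/\sigma^2)$. Projection onto the linear functions does not increase norms, so the total error is $O(\sqrt\sigma+\delta/\sigma^2)=O(\delta^{1/5})$. □

**Proof of Theorem 3.** Put

$$\beta=\epsilon/16,\qquad M=32/\epsilon,\qquad R=C_1\sqrt{\ln(1/\epsilon)},\qquad\tau=\epsilon^{C_2},$$

where $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. Put also $B=M(n/\beta+R)$ and $\zeta=\epsilon/(4B+4)$. Let $[v]_R$ denote $v$ truncated to $[-R,R]$.

Let $J=\varphi\circ\Phi^{-1}$, with $J(0)=J(1)=0$. Since $J'=-\Phi^{-1}$, the function $J$ is concave, which gives $2J(a)\ge\min(a,1-a)$. By Cauchy–Schwarz, $|J(a)-J(b)|\le\sqrt{|a-b|}$.

The predictor has three stages, each with fresh examples.

1. Estimate every $\hat c(i)$ within $\tau/4$. Let $H$ be the set of variables whose estimate has absolute value at least $3\tau/4$. If this succeeds, then $|H|\le4/\tau^2$ by Parseval, and $|\hat c(i)|\le\tau$ outside $H$.

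2. Let $g(x_H)=\Pr[c=1\mid x_H]$. Find $\tilde g:\{-1,1\}^H\to[0,1]$ with $\|\tilde g-g\|_1\le\tau$. Compute $\tilde v=E[\min(\tilde g,1-\tilde g)]$ and $\tilde\lambda=2E[J(\tilde g)]$. Note that $\tilde\lambda\ge\tilde v$.

3. Take one example $(z,y)$ and output $V/B$, where

$$V=\begin{cases}\operatorname{sign}(2\tilde g(x_H)-1)&\text{if }\tilde v\le\beta,\\[4pt] M\Big(\dfrac y{\tilde\lambda}\displaystyle\sum_{i\notin H}z_ix_i+[\Phi^{-1}(\tilde g(x_H))]_R\Big)&\text{if }\tilde v>\beta.\end{cases}$$

In every case $|V|\le B$.

For the second stage, note that $g$ lies in the convex hull of the indicators of halfspaces on $\{-1,1\}^H$. Let $\tilde g$ be the least squares fit to $(1+y)/2$ in this hull, using $m$ examples. A class and its convex hull have the same Rademacher complexity, here $O(\sqrt{(|H|+1)/m})$. The uniform convergence bound for Lipschitz losses [1] therefore gives, with probability at least $1-\zeta/2$,

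$$\|\tilde g-g\|_2^2=O\Big(\sqrt{(|H|+1+\ln(1/\zeta))/m}\Big).$$

Together with Hoeffding's inequality for the first stage, this shows that $k=O(\tau^{-6}\ln(n/\zeta))\le\epsilon^{-O(1)}\ln n$ examples make both stages succeed with probability at least $1-\zeta$.

Let $W(x)$ be the mean of $V$ over the last example. Define the hinge loss $\mathcal L(W)=E_x[\max(0,1-c(x)W(x))]$. We claim that $\mathcal L(W)\le\epsilon/4$ whenever both stages succeed.

*The case $\tilde v\le\beta$.* Here $\mathcal L(W)=2\Pr[W\ne c]\le2(\tilde v+\tau)\le\epsilon/4$.

*The case $\tilde v>\beta$.* Now $E[\min(g,1-g)]\ge\beta/2$, so $c$ depends on some variable outside $H$. Rescale its weights to write $c=\operatorname{sign}(s+\theta(x_H))$, where $s=\sum_{i\notin H}w_ix_i$ has norm $1$. Let $\delta=|w_j|$ be the largest absolute weight in $s$. Applying Theorem 5 for each $x_H$ and averaging gives

$$\tau\ge|\hat c(j)|\ge c_0\delta\beta/2,\qquad\text{so}\qquad\delta=O(\tau/\epsilon).$$

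We compare $W$ with $W^*=M(s+[\theta]_R)$. If $|s|\le R-1$ and $|s+\theta|\ge1/M$, then $cW^*\ge1$. If $|s|\le R-1$, then $cW^*\ge0$ in any case. By Berry–Esseen and Hoeffding's inequality,

$$\mathcal L(W^*)\le\frac1M+2\delta+E\big[(1+M(|s|+R))\,\mathbf 1_{|s|>R-1}\big]\le\frac\epsilon8$$

for large $C_1$ and $C_2$.

Put $\lambda=2E[\varphi(\theta)]$. Berry–Esseen gives $\|\tilde g-\Phi(\theta)\|_1\le\tau+\delta$. Hence

$$|\tilde\lambda-\lambda|\le2\sqrt{\tau+\delta},\qquad\big\|[\Phi^{-1}(\tilde g)]_R-[\theta]_R\big\|_1\le\frac{\tau+\delta}{\varphi(R)}.$$

The mean of $y\sum_{i\notin H}z_ix_i$ is $\sum_{i\notin H}\hat c(i)x_i$. Averaging Lemma 2 over $x_H$ shows that this function is within $O(\delta^{1/5})$ of $\lambda s$ in $L^2$. Since $\tilde\lambda>\beta$,

$$\|W-W^*\|_1\le M\left(\frac{O(\delta^{1/5})+2\sqrt{\tau+\delta}}{\beta}+\frac{\tau+\delta}{\varphi(R)}\right).$$

As $1/\varphi(R)=\sqrt{2\pi}\,\epsilon^{-C_1^2/2}$, the right side is at most $\epsilon/8$ for large $C_2$. The hinge loss is $1$-Lipschitz, so the claim follows.

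When a stage fails we still have $\mathcal L(W)\le B+1$. The function $BF_c$ is the mean of $W$ over the first two stages, so by convexity

$$\mathcal L(BF_c)\le\epsilon/4+\zeta(B+1)=\epsilon/2 .$$

Markov's inequality gives $\Pr_x[c(x)F_c(x)<1/(2B)]\le\epsilon$. Finally, $2B\le n\,\epsilon^{-O(1)}$. □

## 5 Conclusions and Further Research

The logarithmic sample allowed by the definition in [7] is needed, already for linear separators. One example is enough on every convex body. On the Boolean cube, for a fixed polynomial advantage and a small fixed error, the right number is $\Theta(\log n)$. A large margin and SQ learnability together do not guarantee a one-example predictor, even when the distribution is known.

Our results count examples and votes. We have not tried to make the least squares step of Theorem 3 run in time polynomial in $1/\epsilon$. The lower bound concerns committees with independent samples, as in [7]. It does not cover Bagging, where the members draw from a common pool.

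Some quantitative questions remain. Corollary 1 does not identify the power of $1/\epsilon$. For one example on the cube, the best exponent of $1/n$ in the advantage lies between $(\log(1/\epsilon))^{1-o(1)}$ and $O(1/\epsilon^2)$. We also do not know whether the factor $1/n$ in Theorem 1 can be improved toward the $1/\sqrt n$ obtained in [7] for homogeneous separators on the ball.
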